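# Tight Conditional Lower Bounds for Imputing Candidate Labels for Local Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-margin objective of Li, Zhang and Chen for learning with candidate labels contains a minimization over the unknown true labeling. Their algorithm substitutes the highest-scoring candidate. We determine how far this step can be improved, for fixed weights, Hamming loss, and a label set that is part of the input. Let $C_1>0$ and $C_2\ge0$ be the costs of the two slacks. The highest-scoring candidate is within a factor $2+C_2/C_1$ of the minimum. On trees, achieving any smaller constant is NP-hard. On chains, any smaller constant is unattainable at some constant order, unless NP has quasi-polynomial algorithms. First-order chains with bounded local parts have a different threshold, $1+C_1/(C_1+2C_2)$. Every larger constant is attainable in quasi-polynomial time, and under the same assumption every smaller one is unattainable at some constant part size. The lower bounds come from a gap theorem for the universality of nondeterministic automata.

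**Keywords:** Structured Output Learning, Candidate Labels, Local Parts, Hardness of Approximation

## 1 Introduction

A tagger often has to be trained without seeing a single correctly tagged sentence. A dictionary or a group of annotators supplies several possible labels for each word or short phrase, and the learner must choose among them. Li, Zhang and Chen [10] formalized this setting as *Candidate Labels for Local Parts* (CLLP). Their objective selects one candidate labeling per instance and charges two slacks for it: one against the other candidates, at cost $C_1$, and one against the non-candidates, at cost $C_2$.

Once the labeling is selected, both slacks can be computed by dynamic programming [10, Theorem 2]. The selection itself, which we call *imputation*, is a min–max problem. The algorithm of [10] avoids it by applying the triangle inequality, which amounts to imputing the highest-scoring candidate. This paper asks how much that substitution loses and how much of the loss an efficient algorithm can recover.

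Our results concern fixed weights, Hamming loss, and a label set that is part of the input. The contributions are the following.

1. We prove that the factor $2+C_2/C_1$ achieved by the rule of [10] is optimal on trees unless P = NP. It is also optimal over chains of arbitrarily large constant order, unless NP has quasi-polynomial algorithms. Both bounds hold when every part is a single token.

2. For first-order chains with parts of arbitrarily large constant size, we show that the threshold for quasi-polynomial algorithms is $1+C_1/(C_1+2C_2)$, under the latter assumption. Thus for $C_1=C_2$ the factor $3$ can be lowered to $4/3+\varepsilon$ on these chains, but not below $4/3$, while on trees it cannot be lowered at all.

3. We prove that it is hard to distinguish an automaton accepting all words of length $m$ from one for which some word differs from every accepted word in at least $(1-\delta)m$ positions. The reduction from SAT takes polynomial time for trees and quasi-polynomial time for ordinary nondeterministic automata.

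## 2 Related Work

Alternating between imputation and a weight update is common in weakly supervised structured learning. It is used with latent variables [18], with partial annotations [11], and in CLLP [10]. Lu and Chow [12] replace the imputed labeling by confidence weights. The hardness result of [10] concerns inference with arbitrary candidate sets. In our instances the candidate sets are local and inference is easy. We know of no earlier inapproximability bound for imputation in this setting.

When $C_2=0$, imputation is a min–max regret problem in which every unary score may move by $\pm1/2$. Lemma 1 below adapts the factor-2 midpoint argument of Kasperski and Zieliński [8] to two slacks. Interval min–max regret is NP-hard for shortest paths [3]. Recent inapproximability bounds include $4/3$ for assignment under the Unique Games Conjecture and about $1.0025$ for spanning trees [9]. Our feasible sets are different. For tree labelings our bound reaches the full factor 2, assuming only P ≠ NP.

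Exact universality at a given length is a classical coNP-hard problem [16]. The closest work to our gap version is on stream-decodable codes [5, 4]. In particular, Gupta, Guruswami and Singhal [4] decode a tensor code recursively in small space, and we use the same architecture, which is also that of the sum-check protocol [13]. Their decoder is randomized and works within the unique decoding radius. We need errorless certificates that exist for every received word and remain useful at arbitrarily small constant agreement. To keep them short, we borrow the charging argument and the merge-and-reduce sampling of mergeable summaries [1].

Our matching algorithm uses three known devices: multiplicative weights as a compression scheme [6], hitting sets for long paths [17], and trimming of a dynamic program [7]. The multiplicative update goes back at least to [14].

## 3 Imputation with Candidate Labels for Local Parts

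### 3.1 Scores and Candidate Sets

An instance has $n$ tokens and a label set $\Lambda$. For fixed weights $\mathbf w$, write $F(y)=\langle\mathbf w,\Psi(\mathbf x,y)\rangle$ for the score of $y\in\Lambda^n$. It is given as a sum of rational tables, which may depend on the position. On a *tree*, each table involves one token or two adjacent tokens. On a *chain of order $k$*, each involves at most $k+1$ consecutive tokens.

The tokens are partitioned into parts. On chains these are intervals of bounded size, and on trees we use single tokens. Each part has a nonempty list of allowed labelings, and the candidate set $Y$ is the product of these lists.

We write $N$ for the input length and QP for deterministic time $2^{(\log N)^{O(1)}}$. Logarithms are to base 2.

### 3.2 Large-Margin Objective

Fix rational constants $C_1>0$ and $C_2\ge0$. Let $\Delta$ be the Hamming distance, let $|a|_+=\max\{a,0\}$, and let $\max\emptyset=-\infty$. Define

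$$G(y,y')=\Delta(y,y')+F(y')-F(y),$$

$$A(y)=\max_{y'\in Y}G(y,y'),\qquad B(y)=\Big|\max_{y'\notin Y}G(y,y')\Big|_+ .$$

The imputation problem is

$$L^*=\min_{y\in Y}L(y),\qquad L(y)=C_1A(y)+C_2B(y).\tag{1}$$

This is the contribution of one instance to Equation (7) of [10] at fixed $\mathbf w$. Let $z$ be a highest-scoring candidate. At the current weights, the surrogate in Equations (10)–(14) of [10] replaces $L^*$ by $L(z)$.

To *approximate within $\rho$* is to output a number in $[L^*,\rho L^*]$. Since $L(y)$ is computable in polynomial time, our lower bounds cover both imputation rules and efficiently computable upper surrogates.

### 3.3 Properties of the Objective

Put

$$\tau=2+\frac{C_2}{C_1},\qquad \tau_1=1+\frac{C_1}{C_1+2C_2}.$$

**Lemma 1.** *If $y,y^*\in Y$ and $F(y)\ge F(y^*)$, then*

$$\Delta(y,y^*)\le A(y^*),\qquad A(y)\le2A(y^*),\qquad B(y)\le B(y^*)+A(y^*).$$

*Proof.* We have $A(y^*)\ge G(y^*,y)\ge\Delta(y,y^*)$. The triangle inequality gives $G(y,y')\le\Delta(y,y^*)+G(y^*,y')$ for every $y'$. Take maxima over $y'$. ∎

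**Corollary 1.** *$L(z)\le\tau L^*$, and the constant is tight for this rule even with two tokens.*

*Proof.* Apply Lemma 1 to $z$ and a minimizer $y^*$. For tightness, use labels $0,1,2$ and candidates $\{0,1\}$ at each token. For small $\gamma>0$, set $F(00)=\gamma$, $F(01)=F(11)=0$, $F(21)=-1$, and all other scores to $-3$. Then $L(z)=C_1(2-\gamma)+C_2(1-\gamma)$, whereas $L(01)=C_1(1+\gamma)$. ∎

The main results apply to all algorithms.

**Theorem 1.** *Fix $\varepsilon>0$ and consider Problem (1) with one-token parts.*

*(a) On trees, approximation within $\tau-\varepsilon$ is NP-hard.*

*(b) There is a constant $k$ such that no quasi-polynomial algorithm approximates within $\tau-\varepsilon$ on chains of order $k$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

**Theorem 2.** *Fix $\varepsilon>0$ and consider Problem (1) on first-order chains with parts of at most $k$ tokens.*

*(a) For some constant $k$, no quasi-polynomial algorithm approximates within $\tau_1-\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

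*(b) For every constant $k$, a candidate $y$ with $L(y)\le(\tau_1+\varepsilon)L^*$ can be found deterministically in time $2^{O(\log^5N)}$.*

In the lower bounds, $k$ depends only on $\varepsilon$ and $C_2/C_1$.

## 4 Lower Bounds

### 4.1 Gap Universality

An *acceptor* is a tree with an explicit set of states at each node and a set of allowed state pairs on each edge. It has $m$ ordered *output nodes*, each with a map from its states to an alphabet $\Sigma$. A *run* assigns states to all nodes, using only allowed pairs, and so outputs a word. Let $T\subseteq\Sigma^m$ be the set of words output by runs.

In a *path acceptor*, the tree is a path consisting of the output nodes in order. This is a nondeterministic automaton unrolled for $m$ steps. Write $\operatorname{agr}(a,b)$ for the fraction of positions in which two words agree.

**Theorem 3.** *For every $\delta>0$ and every sufficiently large fixed alphabet $\Sigma$, there is a polynomial-time reduction from SAT to acceptors such that:*

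- *If the formula is satisfiable, some $a^*\in\Sigma^m$ has $\operatorname{agr}(a^*,b)\le\delta$ for all $b\in T$.*
- *If the formula is unsatisfiable, $T=\Sigma^m$.*

*The same holds for path acceptors, with running time $s^{O((\log\log s)^5)}$ on formulas of size $s$.*

The proof is in Section A of the supplementary material.

### 4.2 Trees and Chains of Higher Order

*Proof of Theorem 1.* Take an acceptor from Theorem 3, with small $\delta$ and $|\Sigma|\ge4+2C_2/C_1$. Let it have $c$ nodes. Set $\lambda=\lceil c/(\delta m)\rceil$ and $R=2\lambda m$, so that $2c\le\delta R$.

**Tokens.** Each node becomes a *control token*. Its labels are either *blank* or *marked*. A marked label consists of a state of the node and a color, 1 or 2. An output node has one blank label for each letter of $\Sigma$, and every other node has a single blank label.

For each $\sigma\in\Sigma$, attach to each output node $\lambda$ *data tokens* of type $\sigma$, with labels 0 and 1. Let $\Lambda$ be the union of all these labels. At every token, the candidates are all labels except those of color 2.

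**Scores.** Consider three rules.

1. Every token has one of the labels intended for it.
2. Adjacent control tokens are both blank, or have the same color and an allowed pair of states.
3. At a blank output node with letter $a$, exactly the data tokens of type $a$ have label 1. At a marked output node whose state outputs $b$, exactly those of types other than $b$ have label 1.

Each check involves one token or one edge. The labelings obeying all rules are the blank labelings $y^a$, for $a\in\Sigma^m$, and one marked labeling for each run and color.

Let $|y|$ count the data tokens labeled 1, and let $\chi(y)$ be the fraction of control tokens of color 1. Set

$$F(y)=-|y|+R\chi(y)-M\cdot(\text{number of failed checks}),\qquad M=2n+(|\Sigma|+1)R.$$

If $y$ is unpenalized and $y'$ is penalized, then $G(y,y')<0$ and $G(y',y)\ge|\Sigma|R$. If both are unpenalized, then

$$G(y,y')=2|y\setminus y'|+R\big(\chi(y')-\chi(y)\big)+e,\qquad 0\le e\le\delta R.\tag{2}$$

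Here $|y\setminus y'|$ counts the data tokens labeled 1 by $y$ and 0 by $y'$, and $e$ counts the differing control tokens. For $y=y^a$, the first term is at most $R$. It equals $R\operatorname{agr}(a,b)$ when $y'$ is a marked labeling with output $b$.

**Satisfiable case.** Equation (2) gives

$$A(y^{a^*})\le(1+2\delta)R,\qquad B(y^{a^*})\le2\delta R.$$

**Unsatisfiable case.** Every word $a$ is the output of a run. Using that run in each of the two colors gives

$$A(y^a)\ge2R,\qquad B(y^a)\ge R.$$

A marked candidate $y$ with output $b$ has $A(y)\ge G(y,y^b)\ge(|\Sigma|-2)R$. A penalized candidate has $A(y)\ge|\Sigma|R$. By the choice of $\Sigma$, both have $L(y)\ge2(C_1+C_2)R$.

Hence $L^*\le(C_1+2\delta(C_1+C_2))R$ in the first case and $L^*\ge(2C_1+C_2)R$ in the second. The ratio tends to $\tau$ as $\delta\to0$, which proves (a).

For (b), use a path acceptor. Then $c=m$ and $\lambda$ is constant. List each control token followed by its data tokens. The result is a chain of order $\lambda|\Sigma|+1$. ∎

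### 4.3 First-Order Chains

A first-order score cannot carry the state across the data tokens in this construction. A local candidate set can do so, but it constrains only the candidates. This is the source of the second threshold.

*Proof of Theorem 2(a).* Start from the chain just built and delete color 2. Give each node a second control token, placed after its data tokens. The two control tokens and the data between them form a part of size $\lambda|\Sigma|+2$. A labeling of the part is allowed if it obeys Rule 1, its two control labels are equal, and its data obey Rule 3.

Keep the formula for $F$, with $\chi$ taken over all $2m$ control tokens. Penalize only Rule 1 and, between the last token of one part and the first of the next, Rule 2. This score is first-order, and (2) still holds for unpenalized labelings.

The unpenalized candidates are again the blank labelings and the runs of color 1. All the bounds on $A$ therefore remain valid. By (2), $B(y^a)\le(2+\delta)R$ for every $a$.

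In the unsatisfiable case, take a marked labeling and change all its data to 0. This gives an unpenalized non-candidate, and (2) shows that $B(y^a)\ge2R$ for every $a$. The two cases now have

$$L^*\le\big(C_1(1+2\delta)+C_2(2+\delta)\big)R\qquad\text{and}\qquad L^*\ge2(C_1+C_2)R.$$

The ratio tends to $\tau_1$ as $\delta\to0$. ∎

## 5 Optimization on First-Order Chains

### 5.1 Profiles of Segments

A *segment* $S$ is a union of consecutive parts. Let $F_S$ be the sum of the unary and pairwise scores inside it. The *profile* of a candidate labeling $y$ of $S$ is

$$\Pi_y(u,v,\phi)=\max_{y'}\,[\Delta(y,y')+F_S(y')],\qquad u,v\in\Lambda,\ \phi\in\{0,1\}.$$

The maximum is over labelings $y'$ of $S$ that begin with $u$ and end with $v$. When $\phi=1$, we also require $y'$ to be a non-candidate. The set of finite entries does not depend on $y$, and we compare profiles in the maximum norm on these entries.

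For adjacent segments with pairwise score $\psi$ at their boundary,

$$\Pi_{y_1y_2}(u,v,\phi)=\max_{\substack{u',v'\\ \phi_1+\phi_2=\phi}}\big[\Pi_{y_1}(u,v',\phi_1)+\psi(v',u')+\Pi_{y_2}(u',v,\phi_2)\big].\tag{3}$$

**Lemma 2.** *Fix the maximum part size $k$. Let $S$ be a segment, $r\ge0$ an integer, and $0<\delta<1$. The candidates on $S$ at distance exactly $r$ from $z|_S$ can be divided into $2^{O(\delta^{-3}\log^2N)}$ classes, within each of which profiles differ by at most $\delta r$.*

The proof is in Section B of the supplementary material. The algorithm does not need to compute these classes.

### 5.2 Matching the Lower Bound

Assume $\varepsilon<1$. Build a balanced binary tree over the parts, of height $H$. Put $\varepsilon'=\varepsilon C_1/(C_1+C_2)$ and $\delta=\varepsilon'/(H+1)$.

**Algorithm 1** Imputation by profiles

1. Compute $z$. At each leaf, keep all allowed labelings of the part.
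2. At each internal node, from the bottom up, concatenate all pairs kept at its children. Group the results by first label, last label, and distance $r$ from $z$ on the segment.
3. Scan each group in order of nonincreasing score. Keep a labeling unless its profile is within $\delta r$ of one already kept in that group.
4. At the root, return the kept labeling with least $L$.

*Proof of Theorem 2(b).* Each group retains at most one labeling from each class of Lemma 2. Profiles are computable in polynomial time and $H=O(\log N)$, so the running time is $2^{O(\log^5N)}$.

Consider a node of height $h$ and a candidate $y$ on its segment $S$. We claim that some kept labeling has the same end labels and distance $r$, a score at least $F_S(y)$, and a profile within $h\delta r$ of $\Pi_y$. This is clear at leaves. At an internal node, replace both halves of $y$ by their representatives. The boundary score is unchanged. By (3), the profile moves by at most $(h-1)\delta r$, since the distances of the halves sum to $r$. Step 3 adds at most $\delta r$ and does not lower the score.

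Apply the claim to a minimizer $y^*$, obtaining $\tilde y$. Write $A^*=A(y^*)$ and $B^*=B(y^*)$. Lemma 1 gives $r\le A^*$ and $A(\tilde y)\le2A^*$. The profile entries with $\phi=0$ and $\phi=1$ give, respectively,

$$A(\tilde y)\le\max\{A^*,B^*\}+\varepsilon'A^*,\qquad B(\tilde y)\le B^*+\varepsilon'A^*.$$

With $x=\min\{A^*,|B^*-A^*|_+\}$, it follows that

$$L(\tilde y)\le L^*+C_1x+\varepsilon L^*.$$

If $x>0$, then $A^*\ge x$ and $B^*\ge A^*+x\ge2x$. Thus $L^*\ge(C_1+2C_2)x$, and so $L(\tilde y)\le(\tau_1+\varepsilon)L^*$. ∎

## 6 Conclusion

Under the stated complexity assumptions, the highest-scoring candidate has the best possible constant approximation ratio on trees and over chains of constant order. On first-order chains with bounded parts, the ratio can be improved down to $\tau_1$ in quasi-polynomial time and no further.

The lower bounds use growing label sets, and on chains the order or part size grows as $\varepsilon$ decreases. We have not determined the threshold at a particular small order or part size, nor the approximability of the joint minimization over weights and labels.

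## References

1. Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., Yi, K.: Mergeable summaries. ACM Trans. Database Syst. 38(4) (2013)
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
3. Averbakh, I., Lebedev, V.: Interval data minmax regret network optimization problems. Discrete Appl. Math. 138, 289–301 (2004)
4. Gupta, M., Guruswami, V., Singhal, M.: Tight bounds for stream decodable error-correcting codes. arXiv:2407.06446 (2024)
5. Gupta, M., Zhang, R.Y.: Error correction for message streams. arXiv:2307.07087 (2023)
6. Hardt, M., Rothblum, G.N.: A multiplicative weights mechanism for privacy-preserving data analysis. In: FOCS (2010)
7. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22(4) (1975)
8. Kasperski, A., Zieliński, P.: An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inf. Process. Lett. 97, 177–180 (2006)
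9. Kasperski, A., Zieliński, P.: Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935 (2026)
10. Li, C., Zhang, J., Chen, Z.: Structured output learning with candidate labels for local parts. In: ECML PKDD (2013)
11. Lou, X., Hamprecht, F.: Structured learning from partial annotations. In: ICML (2012)
12. Lu, X., Chow, T.W.S.: Weak disambiguation for partial structured output learning. arXiv:2209.09410 (2022)
13. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39(4) (1992)
14. Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Inf. Comput. 108(2) (1994)
15. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
16. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: STOC (1973)
17. Ullman, J.D., Yannakakis, M.: High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20(1) (1991)
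18. Yu, C.N.J., Joachims, T.: Learning structural SVMs with latent variables. In: ICML (2009)

# Supplementary Material

Symbols introduced below are local to their section.

## A Proof of Theorem 3

We encode assignments by a polynomial code. Every word will have a locally checkable certificate that confines the value of a given variable, over all codewords with noticeable agreement, to a short list. The acceptor guesses a constraint and certifies that the lists of its two variables cannot satisfy it.

### A.1 Constraints and Encoding

Choose $\eta$ with $1/\eta$ an integer and $5\eta\le\min\{\delta,1\}$. Put $\theta=\eta^2$.

We use the following consequence of the PCP and parallel repetition theorems [2, 15]. For every $\gamma>0$ there is a finite set $\Gamma$ for which it is NP-hard to distinguish two kinds of systems of two-variable constraints over $\Gamma$: satisfiable systems, and systems in which every assignment satisfies less than a $\gamma$ fraction of the constraints.

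Take $\gamma=(\theta/8)^2$. A system of the second kind has the following property.

> (★) If each variable receives a list of at most $8/\theta$ values, some constraint has no satisfying pair in its two lists.

Otherwise, random choices from the lists would satisfy at least a $\gamma$ fraction in expectation.

Let $n$ bound the numbers of variables and constraints, and assume it is large. Set

$$\ell=\lceil3\log\log n\rceil,\qquad q=2^\ell,\qquad t=\lceil\log n/\log d\rceil,$$

where $d=\lceil(\log n)^{1/3}\rceil$ for trees and $d=2$ for paths.

Let $\mathbb F$ be the field with $q$ elements, and view $\Gamma$ as a subset of it. Identify the variables with distinct points of $H^t$, where $H\subseteq\mathbb F$ has size $d$. Every assignment extends to a polynomial $P$ on $\mathbb F^t$ with individual degrees below $d$. Let $\mathcal P$ be the set of univariate polynomials of degree below $d$.

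For $|\Sigma|\ge4^{2/\theta}$, there is a code $E:\mathbb F\to\Sigma^\ell$ with pairwise agreement at most $\theta/2$. It can be chosen greedily, because each chosen word excludes at most $2^\ell|\Sigma|^{\ell-\theta\ell/2}\le|\Sigma|^\ell/q$ words. Encode $P$ as

$$a^P=\big(E(P(\rho))\big)_{\rho\in\mathbb F^t},\qquad m=\ell q^t.$$

Write $b_\rho$ for the corresponding blocks of any word $b\in\Sigma^m$.

### A.2 Certificates

Order $\mathbb F$ and halve it repeatedly. Call the resulting subsets *intervals*. Build a tree with a *prefix node* for each $\rho\in\mathbb F^i$, $0\le i\le t$, and an *interval node* $(\rho,I)$ for each interval $I$ when $i<t$.

The only child of a non-leaf $\rho$ is $(\rho,\mathbb F)$. If $I$ has halves $I',I''$, the children of $(\rho,I)$ are $(\rho,I')$ and $(\rho,I'')$. The only child of $(\rho,\{r\})$ is the prefix $\rho r$. The height is $t(\ell+2)$.

Put $K=2\ell/\theta$, $J=16d\ell^3/\theta^2$, and $S=2K+J$. A function is *short* if it is a constant plus a linear combination of at most $S$ basic functions, with the constant and all coefficients in $\{0,1/q,2/q,\dots,q\}$.

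At a prefix node, the basic functions are the indicators of single elements of $\mathbb F$. At $(\rho,I)$, they are the following functions of $p\in\mathcal P$, for $p_0\in\mathcal P$ and $r,v\in\mathbb F$:

$$\mathbf 1[p=p_0],\qquad \mathbf 1[p(r)=v],\qquad N_{I,p_0}(p)=\mathbf 1[p\ne p_0]\,\frac{|\{r\in I:p(r)=p_0(r)\}|}{|I|}.$$

A short function at a given node is described by $O(d^2\ell^4)$ bits.

A *certificate* for a word $b$ and a variable $j=(j_1,\dots,j_t)$ assigns short functions $f_\rho$ and $g_{\rho,I}$ to the nodes. For all $v\in\mathbb F$ and $p\in\mathcal P$, they must satisfy

$$f_\rho(v)\ge\operatorname{agr}(b_\rho,E(v))\qquad(\rho\in\mathbb F^t),\tag{4}$$

$$g_{\rho,\{r\}}(p)\ge f_{\rho r}(p(r)),\tag{5}$$

$$g_{\rho,I}(p)\ge\tfrac12\big(g_{\rho,I'}(p)+g_{\rho,I''}(p)\big),\tag{6}$$

$$f_\rho(p(j_{i+1}))\ge g_{\rho,\mathbb F}(p)\qquad(\rho\in\mathbb F^i,\ i<t).\tag{7}$$

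Its *list* is $\{v\in\Gamma:f_\emptyset(v)>5\eta\}$, where $\emptyset$ is the root.

**Lemma 3.** *Every certificate for $(b,j)$ satisfies $f_\emptyset(P(j))\ge\operatorname{agr}(b,a^P)$ for all $P$ with individual degrees below $d$.*

*Proof.* We show that $f_\rho(P(\rho,j_{i+1},\dots,j_t))$ bounds the agreement on the blocks below $\rho\in\mathbb F^i$. At leaves this is (4). For $i<t$, put $p(X)=P(\rho,X,j_{i+2},\dots,j_t)$. Inequalities (5)–(7) give

$$f_\rho(p(j_{i+1}))\ge\frac1q\sum_r f_{\rho r}(p(r)),$$

and induction applies. ∎

**Lemma 4.** *Every pair $(b,j)$ has a certificate whose list has at most $8/\theta$ elements.*

*Proof.* We first allow nonnegative real coefficients and round them at the end. For a nonnegative function $\mu$, write $|\mu|$ for the sum of its values.

Working upwards, we construct $f_\rho=c+\mu$, where $c\ge0$ is a constant, $\mu\ge0$ has support of size at most $K$, and

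$$c+\theta|\mu|\le3\eta+(t-i)\eta/t\qquad(\rho\in\mathbb F^i).\tag{8}$$

In particular, $|\mu|\le U:=4/\eta$.

**Leaves.** Fewer than $2/\eta$ values $v$ have $\operatorname{agr}(b_\rho,E(v))>\eta$. Otherwise, by inclusion–exclusion, the agreement sets of $2/\eta$ of them would cover a fraction of the block greater than

$$2-\tfrac12(2/\eta)^2(\theta/2)=1.$$

Let $\mu$ be the indicator of these values and let $c=\eta$. Then (4) and (8) hold.

**Removing heavy polynomials.** Fix $\rho\in\mathbb F^i$ with $i<t$, and write $f_{\rho r}=c_r+\mu_r$. Regard $u(r,v)=\mu_r(v)$ as a measure on $\mathbb F^2$. For any such measure $\nu$, let $\nu[p]$ be its mass on the graph of $p$. Let $\nu_I$ be its restriction to $I\times\mathbb F$, divided by $|I|$.

Repeat the following step until it no longer applies or has been performed $K$ times. If the graph of some $p\in\mathcal P$ carries more than a $\theta/2$ fraction of the remaining mass of $u$, remove all remaining mass on that graph.

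Call the chosen polynomials $p_1,p_2,\dots$, the removed measures $u^1,u^2,\dots$, and the remainder $u^0$. If all $K$ steps are performed, then $|u^0_{\mathbb F}|\le(1-\theta/2)^KU\le U/q$. So in either case

$$u^0_{\mathbb F}[p]\le\tfrac\theta2|u^0_{\mathbb F}|+U/q\qquad\text{for all }p.\tag{9}$$

**Sampling the remainder.** Put $\alpha=\theta/(4\ell)$. For each interval we construct a measure $\sigma^I$ of mass $|u^0_I|$, supported on at most $J$ points. For singletons take $\sigma^I=u^0_I$, which is permitted since $K\le J$.

For a larger interval, let $\bar\sigma=(\sigma^{I'}+\sigma^{I''})/2$. If it is zero, set $\sigma^I=0$. Otherwise draw $J$ independent points in proportion to $\bar\sigma$ and give each weight $|u_I^0|/J$. By Hoeffding's inequality and a union bound,

$$|\sigma^I[p]-\bar\sigma[p]|\le\alpha|u^0_I|\qquad\text{for all }p\tag{10}$$

fails with probability at most $2q^de^{-2\alpha^2J}=2q^de^{-2d\ell}<1$. Fix a sample satisfying (10). By induction on the intervals,

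$$\sigma^I[p]\le u^0_I[p]+\alpha|u^0_I|\log|I|.\tag{11}$$

**Interval functions.** Let $c_I$ be the average of $c_r$ over $I$. Define

$$g_{\rho,I}(p)=c_I+\sum_{k\ge1}\Big(|u^k_I|\,\mathbf 1[p=p_k]+U\,N_{I,p_k}(p)\Big)+\sigma^I[p]+\alpha|u^0_I|\log|I|.$$

This uses at most $S$ basic functions.

To check (5), note that any positive mass at $(r,p(r))$ belongs entirely to one $u^k$. If $k=0$, it is counted by $\sigma^{\{r\}}[p]$. If $k\ge1$, then $p(r)=p_k(r)$. The mass is then counted by $|u^k_{\{r\}}|$ when $p=p_k$, and is at most $U=U N_{\{r\},p_k}(p)$ otherwise.

To check (6), note that $c_I$, $|u^k_I|$ and $N_{I,p_k}$ are the averages of their values on the two halves. The last term of $g_{\rho,I}$ exceeds its average over the halves by $\alpha|u^0_I|$, which pays for the error in (10).

**The parent function.** Distinct polynomials in $\mathcal P$ agree at no more than $d-1$ points. Together with (9) and (11), this gives

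$$g_{\rho,\mathbb F}(p)\le c+\sum_{k\ge1}|u^k_{\mathbb F}|\,\mathbf 1[p=p_k],\qquad c:=c_{\mathbb F}+\theta|u^0_{\mathbb F}|+KUd/q.$$

Set

$$\mu(v)=\sum_{k\ge1:\ p_k(j_{i+1})=v}|u^k_{\mathbb F}|,\qquad f_\rho=c+\mu.$$

Then (7) holds, $\mu$ has support of size at most $K$, and

$$c+\theta|\mu|=\frac1q\sum_r(c_r+\theta|\mu_r|)+KUd/q.$$

Since $q\ge\log^3n$, we have $KUd/q\le\eta/t$ for large $n$. This proves (8).

**Rounding.** Round every constant and coefficient up to a multiple of $1/q$. Basic functions take values in $[0,1]$, so each function increases by at most $(S+1)/q$. Then add $h(S+1)/q$ at every node of height $h$. Inequalities (4)–(7) hold after these two changes.

The total increase at any node is $O(td\ell^4/q)$, which is at most $\eta/2$ for large $n$. All coefficients are $O(1)$, so the functions are short.

Before rounding, the root had $c\le4\eta$. Every listed value therefore has $\mu(v)>\eta/2$. There are at most $2U/\eta=8/\theta$ such values. ∎

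### A.3 The Acceptor

Let $T$ consist of the words $b$ for which there are a constraint on variables $j,j'$ and certificates for $(b,j)$ and $(b,j')$ whose lists contain no satisfying pair.

If the system is satisfiable, let $P$ extend a satisfying assignment and put $a^*=a^P$. By Lemma 3, whenever $\operatorname{agr}(a^*,b)>5\eta$, every certificate for $(b,j)$ lists $P(j)$. Such a word is not in $T$. If the system is of the second kind, Lemma 4 and (★) give $T=\Sigma^m$.

To recognize $T$, use the tree of Section A.2. A state records the constraint and the functions of both certificates at the node and its children. At a leaf it also records $b_\rho$. Admit only states that satisfy the node's inequality among (4)–(7) for both certificates. At the root, also require the condition on the lists. Edges enforce equality of shared information. Finally, attach $\ell$ output nodes to each leaf, each copying one letter of its block.

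There are $O(\ell q^t)$ nodes, with at most $n2^{O(d^2\ell^4)}$ states each. The inequalities can be tested by enumerating $\mathbb F$ and $\mathcal P$. For $d=\lceil(\log n)^{1/3}\rceil$, we have $t\ell=O(\log n)$ and $d^2\ell^4=o(\log n)$. The construction therefore takes polynomial time.

For a path acceptor, take $d=2$ and list the output nodes in depth-first order. A new state is a valid assignment of states along the path from the root to an output node. Consecutive states must agree on their common ancestors. The outputs below any node are consecutive, so the language is unchanged. All states on a root path share one constraint. The size and construction time are thus $n^{O(1)}2^{O(t\ell^5)}=n^{O((\log\log n)^5)}$. ∎

## B Proof of Lemma 2

Consider a directed acyclic graph with at most $E\ge2$ vertices, at most $E$ edges, and real edge weights $\omega$. Let $D_\xi(u,v)$ be the largest weight of a path from $u$ to $v$ under the weights $\omega+\xi$. Empty paths have weight 0, and the value is $-\infty$ if there is no path.

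**Lemma 5.** *For $0<\delta<1$, the vectors $\xi$ with $\|\xi\|_1\le1$ can be divided into $2^{O(\delta^{-3}\log^2E)}$ classes, within each of which the finite entries of $D_\xi$ differ by at most $6\delta$.*

*Proof.* We give a short description that determines $D_\xi$ within $3\delta$. We may assume that the graph has an edge.

**A one-sided estimate.** Start with multiplier 1 on every edge. Let $Z$ be the sum of the multipliers, and let $x$ be the multipliers divided by $Z$. While some pair has

$$D_{-x}(u,v)>D_\xi(u,v)+\delta,$$

take the lexicographically first optimal $u$–$v$ path $Q$ for $\omega-x$, and multiply the multipliers on $Q$ by $1+\delta$.

Write $\xi^-=\max\{-\xi,0\}$. At step $i$, the violated inequality implies $\xi^-(Q_i)>x_i(Q_i)+\delta$. Since $\|\xi^-\|_1\le1$, after $s$ steps some edge has been updated at least $\sum_i\xi^-(Q_i)$ times. Each step multiplies $Z$ by $1+\delta x_i(Q_i)$. Hence

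$$(\delta-\delta^2/2)\sum_i\xi^-(Q_i)\le\ln Z\le\ln E+\delta\sum_ix_i(Q_i).$$

As $\xi^-(Q_i)\le1$, it follows that $s\le2\delta^{-2}\ln E$. The final $x$ is determined by the list of chosen pairs and satisfies $D_{-x}\le D_\xi+\delta$.

**Hubs.** Fix an optimal path under $\omega+\xi$ for every pair joined by a path. Call a subpath *heavy* if its mass under $x+|\xi|$ exceeds $\delta$. There are at most $E^4$ subpaths and the total mass is at most 2. Sampling edges in proportion to this mass shows that some set of $O(\delta^{-1}\log E)$ edges meets every heavy subpath. Let $W$ be the set of their endpoints, and put

$$\widehat D(u,v)=\max\Big\{D_{-x}(u,v),\ \max_{h,h'\in W}\big[D_{-x}(u,h)+D_\xi(h,h')+D_{-x}(h',v)\big]\Big\}.$$

The one-sided estimate gives $\widehat D\le D_\xi+2\delta$.

Conversely, consider the fixed optimal path from $u$ to $v$. If it contains no selected edge, it is not heavy, so $D_{-x}(u,v)\ge D_\xi(u,v)-\delta$. Otherwise let $h$ be the tail of its first selected edge and $h'$ the head of its last. Neither the portion before $h$ nor the portion after $h'$ is heavy. Thus $\widehat D\ge D_\xi-2\delta$ in both cases.

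**The description.** Record the list of pairs, the set $W$, and the differences $D_\xi(h,h')-D_0(h,h')\in[-1,1]$ for pairs in $W$ joined by a path, rounded to multiples of $\delta$. This takes $O(\delta^{-3}\log^2E)$ bits and determines $D_\xi$ within $3\delta$. Vectors with the same description form a class. ∎

*Proof of Lemma 2.* If $r<4k/\delta$, there are $N^{O(k/\delta)}$ labelings to consider, and singleton classes suffice. Assume $r\ge4k/\delta$.

Take two copies, numbered 0 and 1, of the trellis of $S$. In each copy, represent label $a$ at token $i$ by an edge whose weight is its unary score plus $\mathbf 1[a\ne z_i]$. Connect the label edges of consecutive tokens by edges carrying the pairwise scores.

For every disallowed labeling of a part, add a *bridge*. It runs from the tail of its first label edge in copy 0 to the head of its last label edge in copy 1. Its weight is the score of that labeling inside the part plus its distance from $z$ there. The graph is acyclic and has size $N^{O(k)}$.

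Given a candidate $y$ at distance $r$ from $z|_S$, define $\xi$ as follows. Whenever $y_i\ne z_i$, put $+1$ on the label edge $(i,z_i)$ and $-1$ on $(i,y_i)$, in both copies. Then $\|\xi\|_1=4r$.

Under $\omega+\xi$, a path through all of $S$ in copy 0 that spells $y'$ has weight $F_S(y')+\Delta(y,y')$. The paths from the start of copy 0 to the end of copy 1 spell exactly the non-candidates. Each uses one bridge, so its weight is within $k$ of $F_S(y')+\Delta(y,y')$. Every finite entry of $\Pi_y$ is therefore within $k$ of a fixed entry of $D_\xi$.

Divide all weights by $4r$ and apply Lemma 5 with accuracy $\delta/48$. Within a class, profiles differ by at most $\delta r/2+2k\le\delta r$. ∎
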